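# A superexponential variance lower bound for multi-step Closed-loop DeePC with predetermined instruments and no dither

Claude

*Autonomous unpublished manuscript*

**Abstract.** Closed-loop Data-enabled Predictive Control (CL-DeePC) chains $s$-step predictors that are estimated with instrumental variables (IVs). It is consistent for every $s$ once a suitable instrument is available. This paper bounds how good that instrument can be. We consider linear plants with Gaussian noise in a stable loop of order $d$ whose nonlinearities act on a noisy signal, as in saturated output feedback. Instruments may be arbitrary stationary functions of external signals and of the data that precede the prediction window. If the reference is periodic, no dither is applied, and the past window causes no truncation error, every such instrument has worst-case asymptotic prediction variance at least $c\exp(cs^{1+1/d})$. An explicit loop attains the exponent $1+1/d$ for every $d$. On data from that loop, the chained one-step predictor has asymptotic variance bounded uniformly in the horizon. Extensions cover small dither and, for regular square instruments, finite samples.

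## 1 Introduction

Data-enabled Predictive Control (DeePC) derives a predictive controller from recorded trajectories (Coulson et al., 2019). Such records often come from routine operation, where feedback correlates inputs with earlier noise and biases the predictor (Dinkla et al., 2023).

The CL-DeePC framework of Dinkla et al. (2024) removes this bias by estimating an $s$-step predictor with IVs and applying it $q$ times. For $s=1$ the regressors are their own instruments, and the closed-loop subspace predictive controller of Dong et al. (2008) results. For $q=1$ one obtains the method of van Wingerden et al. (2022). Theorem 2 of Dinkla et al. (2024) asserts consistency for any $s$, provided that the instrument is uncorrelated with the noise and satisfies a rank condition. That paper leaves two matters open: what other instruments can achieve, and what $s>1$ has to offer.

Existing instruments for $s>1$ draw on external excitation. Wang et al. (2023) use the future reference and a factorization of the controller, and Hu et al. (2026) inject a random probing signal. Yet nonlinear feedback can make a plant identifiable without external excitation (Gustavsson et al., 1977; Forssell and Ljung, 1999). One may therefore hope that nonlinear functions of past data can serve as instruments. The theory of optimal instruments (Söderström and Stoica, 1983; Hansen, 1985) describes the best choice at a fixed $s$, but does not give the growth of its variance with $s$. For stable plants in open loop with white inputs, Somalwar et al. (2026) find a gap between direct and chained predictors that is polynomial in the horizon. Weakness of lagged instruments for future variables is also known in econometrics (Mavroeidis, 2005).

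We know of no earlier result that gives the growth in $s$ of the best achievable variance under nonlinear feedback. For the stable Gaussian loops specified below, this paper contributes:

1. a proof that without dither all predetermined instruments have strength at most $\bar c\exp(-cs^{1+1/d})$, and that dither of amplitude $\delta$ adds at most $\bar c\,\delta\log(2/\delta)$;
2. lower bounds on the asymptotic variance when the past window is exact, and on the finite-sample error for regular square instruments;
3. for every $d$, a fixed loop in which suitable instruments exist for all $s$ and the exponent $1+1/d$ is attained;
4. a separation, for these loops, from the choice $s=1$, whose asymptotic variance stays bounded at all horizons.

Section 2 fixes the setting and Section 3 proves the lower bounds. Section 4 shows that the exponent is sharp. Section 5 treats $s=1$, Section 6 evaluates a scalar loop, and Section 7 concludes.

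## 2 Preliminaries

### 2.1 System model

The plant is in innovation form,

$$x_{k+1}=Ax_k+Bu_k+Ke_k,\qquad y_k=Cx_k+Du_k+e_k,\tag{1}$$

with $x_k\in\mathbb R^n$, $u_k\in\mathbb R^r$ and $y_k\in\mathbb R^l$. The $e_k$ are independent $\mathcal N(0,\Sigma)$ vectors with $\Sigma\succ0$. The matrix $\tilde A=A-KC$ is Schur stable, and $\tilde B=B-KD$.

We consider controllers for which the closed loop can be written as

$$\begin{aligned}v_k&=G\chi_k+Me_k+G_ww_k,\\ \chi_{k+1}&=F\chi_k+\gamma_{t_k}(v_k)+F_ww_k,\\ u_{k+1}&=J\chi_k+\kappa_{t_k}(v_k)+J_ww_k,\end{aligned}\tag{2}$$

with $\chi_k\in\mathbb R^d$ and Borel maps $\gamma_t,\kappa_t$. We call $d$ the order of the loop. The phase $t_{k+1}=t_k+1 \bmod T$ accounts for periodic references and schedules. The dither $w_k$ is any further measured external signal, with $|w_k|\le\delta\le1$.

Let $\mathcal F_k$ be generated by the entire dither sequence and by $(t_j,\chi_j,x_j,u_j,e_{j-1})_{j\le k}$. We assume that $(e_j)_{j\ge k}$ is independent of $\mathcal F_k$, and that all signals are jointly stationary, ergodic and square integrable. In particular, the phase is uniformly distributed.

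### 2.2 Notation and definitions

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for operator and Hilbert space norms, and $\|X\|_2=(\mathbb E|X|^2)^{1/2}$. A superscript $(1)$ selects the first component. The positive constants $c,\bar c$ may change from line to line. They depend only on the plant and the controller.

Let $\underline u_{k,s}=(u_k,\dots,u_{k+s-1})$, and likewise for other signals. The regressor is

$$\psi_k=(\underline u_{k-p,p},\ \underline u_{k,s},\ \underline y_{k-p,p})\in\mathbb R^{n_\psi}.$$

**Definition 1.** An instrument $z_k\in\mathbb R^{n_z}$ is *predetermined* if it is $\mathcal F_k$-measurable, square integrable, and jointly stationary and ergodic with the data. It is *suitable* if, in addition, $\Sigma_{\psi z}=\mathbb E[\psi_kz_k^\top]$ has full row rank.

This allows arbitrarily long pasts, nonlinear features, future references, future dither, and input forecasts computed from the true model.

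**Definition 2.** With $\bar\psi_k=\mathbb E[\psi_k\mid\mathcal F_k]$, the *instrument strength* is

$$\mu_s=\min_{|\xi|=1}\|\xi^\top\bar\psi_k\|_2 .$$

Since $\Sigma_{\psi z}=\mathbb E[\bar\psi_kz_k^\top]$, a suitable instrument exists exactly when $\mu_s>0$.

### 2.3 The data equation

Iterating (1) gives

$$\underline y_{k,s}=L_s\psi_k+\mathcal H_s\underline e_{k,s}+\Gamma_s\tilde A^px_{k-p}.\tag{3}$$

Here $L_s$ is the true predictor and $\Gamma_s$ is the extended observability matrix. The matrix $\mathcal H_s$ is block lower triangular Toeplitz with first block column $(I,CK,CAK,\dots)$.

Let $\hat\Sigma_{\psi z}$ and $\hat\Sigma_{yz}$ be the averages of $\psi_kz_k^\top$ and $\underline y_{k,s}z_k^\top$ over $N$ consecutive samples. The IV estimate is

$$\hat L_s=\hat\Sigma_{yz}W\hat\Sigma_{\psi z}^\top\big(\hat\Sigma_{\psi z}W\hat\Sigma_{\psi z}^\top\big)^{-1},\tag{4}$$

where the weight $W$ converges in probability to a constant positive definite matrix. The choice $W=I$ gives the pseudoinverse solution of the CL-DeePC equations. For a *square* instrument, $n_z=n_\psi$, the weight cancels.

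### 2.4 Problem formulation

Suppose that the past window is exact, $\tilde A^p=0$. For a suitable instrument, take the largest asymptotic variance of an entry of $\sqrt N(\hat L_s-L_s)\xi$ over $|\xi|=1$. Let $V_s$ be the infimum of this quantity over all suitable instruments and all weights, with $V_s=\infty$ if there are none.

We seek the growth of $V_s$ with $s$. The first $s$ predictions of CL-DeePC are made by $\hat L_s$ alone, so a lower bound on $V_s$ applies for every $q$.

## 3 Weakness of predetermined instruments

This section provides Contributions 1 and 2.

### 3.1 Fundamental idea: input forecasts form a Krylov sequence

A predetermined instrument correlates with future inputs only through their forecasts. Without dither, equally spaced forecasts have the form $g,Pg,P^2g,\dots$ for a transition operator $P$. Mixing alone would suggest that they become linearly dependent at an exponential rate.

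They do so much faster. Gaussian noise makes the forecasts entire functions of the state, even if the controller is discontinuous. The singular values of $P$ therefore decay like $\exp(-ci^{1/d})$, and the degeneracy of a Krylov sequence is governed by their *product*.

### 3.2 Assumptions

**Assumption 1.** In (2), $F$ is Schur stable, $M$ has full row rank, and $|\kappa_t(v)|\le\bar c(1+|v|)$.

**Assumption 2.** There are $c_0>0$ and $\varrho\in(0,1)$ such that, for all initial conditions, all noise sequences and all dither bounded by one,

$$|\chi_k|\le c_0\Big(1+\varrho^k|\chi_0|+\sum_{j=0}^{k-1}\varrho^j|e_{k-1-j}|\Big).$$

Assumption 1 covers the following controllers, with nonlinearities of at most linear growth.

* **Static output feedback** $u_{k+1}=\kappa_{t_k}(y_k)+w_k$, for any plant (1). Take $v=y$, $\chi=(x,u)$ and $F=\left[\begin{smallmatrix}\tilde A&\tilde B\\0&0\end{smallmatrix}\right]$, so that $d=n+r$.
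* **Dynamic feedback** $x^c_{k+1}=A_cx^c_k+\gamma^c_{t_k}(v_k)$, $u_k=C_cx^c_k$, with $v_k=y_k+N_cx^c_k$ and $A_c$ Schur stable. For $\chi=(x,x^c)$, the matrix $F$ is block triangular with diagonal blocks $\tilde A$ and $A_c$. This includes PI control that saturates $v_k=y_k+\iota_k$, with integral gain $0<k_I<2$ and any anti-windup term depending on $v_k$, because $\iota_k+k_Iy_k=(1-k_I)\iota_k+k_Iv_k$.
* **Feedback of the Kalman state** $x_k$, such as constrained model predictive control, when $K$ has rank $n$. Take $\chi_k=Ax_k+Bu_k$, $v_k=x_{k+1}$ and $F=0$, so that $d=n$.

Assumption 2 expresses closed-loop stability. In the first and third cases it holds, for example, whenever $A$ is Schur stable and the control law is bounded.

### 3.3 Smoothing by the noise

For the loop without dither, define

$$(P_tg)(\chi)=\mathbb E[g(\chi_m)\mid\chi_0=\chi,\,t_0=t],\qquad g_t(\chi)=\mathbb E[u_1^{(1)}\mid\chi_0=\chi,\,t_0=t].$$

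On $\mathbb C^d$, let $\Phi(\chi)=\alpha|\mathrm{Re}\,\chi|^2+\beta|\mathrm{Im}\,\chi|^2$.

**Lemma 1.** Under Assumptions 1 and 2 there are $\alpha,\beta>0$ and a multiple $m$ of $T$ such that:

(i) the stationary loop, with or without dither, satisfies $\mathbb E e^{2\Phi(\chi_k)}\le\bar c$;

(ii) if $g$ is entire and $|g|\le e^\Phi$, then $P_tg$ has an entire extension with $|P_tg|\le\bar ce^{\Phi/2}$;

(iii) $g_t$ has an entire extension with $|g_t|\le\bar ce^{\Phi/2}$.

*Proof:* Put $S=\sum_{j\ge0}\varrho^j|e_{-1-j}|$. Jensen's inequality gives $\mathbb Ee^{aS^2}\le\mathbb Ee^{a|e_0|^2/(1-\varrho)^2}$ for $a>0$. We can thus choose $\alpha>0$ with $\mathbb Ee^{4\alpha c_0^2S^2}<\infty$. Apply Assumption 2 from time $-k$. By stationarity $\varrho^k|\chi_{-k}|\to0$ in probability, so $|\chi_0|\le c_0(1+S)$ almost surely. This proves (i).

Without dither, $\chi_j=F^j\chi+\bar\gamma_j$, where

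$$\bar\gamma_j=\sum_{i<j}F^{j-1-i}\gamma_{t+i}(v_i).$$

Let $\varphi$ be the density of $\mathcal N(0,\Lambda)$, where $\Lambda=M\Sigma M^\top\succ0$. Then $v=(v_0,\dots,v_{m-1})$ has density $\pi_\chi(v)=\prod_{j<m}\varphi(v_j-GF^j\chi-G\bar\gamma_j)$, and

$$(P_tg)(\chi)=\int g(F^m\chi+\bar\gamma_m)\,\pi_\chi(v)\,dv.\tag{5}$$

The nonlinearities in (5) involve only the integration variable. The integrand is therefore entire in $\chi$.

Write $\chi=\chi'+\mathrm i\chi''$ with real $\chi',\chi''$. Since $F$ is stable, there is $c_1>0$, independent of $m$, such that

$$|\pi_\chi|=\pi_{\chi'}\exp\Big(\tfrac12\sum_{j<m}|\Lambda^{-1/2}GF^j\chi''|^2\Big)\le\pi_{\chi'}e^{c_1|\chi''|^2}.\tag{6}$$

Set $\beta=4c_1$. Choose a multiple $m$ of $T$ with $\|F^m\|^2\le\frac14$ and $3c_0^2\varrho^{2m}\le\frac12$. The integral of the modulus in (5) is then at most

$$e^{\beta|\chi''|^2/2}\,\mathbb E\big[e^{\alpha|\chi_m|^2}\mid\chi_0=\chi',\,t_0=t\big]\le e^{\Phi(\chi)/2}\,\mathbb Ee^{3\alpha c_0^2(1+S^2)},$$

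by Assumption 2. This bound is locally uniform in $\chi$. By the mean value inequality and Tonelli's theorem, the integrand locally has an integrable majorant. Hence (5) is entire, which proves (ii).

Finally, $g_t(\chi)=(J\chi)^{(1)}+\int\kappa_t^{(1)}(v)\varphi(v-G\chi)\,dv$. The same argument shows that $g_t$ is entire, with $|g_t|\le\bar c(1+|\chi|)e^{c_1|\chi''|^2}\le\bar ce^{\Phi/2}$. ∎

Let $\mathcal B$ be the Hilbert space of entire functions with $\|g\|^2=\int_{\mathbb C^d}|g|^2e^{-2\Phi}<\infty$, and let $P=\bigoplus_tP_t$ act on $\mathcal B^T$. The next proof adapts the Taylor truncation used for analytic transfer operators by Ruelle (1976) and by Bandtlow and Jenkinson (2008).

**Lemma 2.** Every $g\in\mathcal B$ satisfies $|g|\le\bar c\|g\|e^\Phi$. The operator $P$ is compact, with singular values $\sigma_i(P)\le\bar c\exp(-ci^{1/d})$.

*Proof:* Put $\omega=(\alpha+\beta)/2$. Multiplication by $\exp(\frac{\beta-\alpha}2\chi^\top\chi)$ maps $\mathcal B$ isometrically onto the Fock space with norm $\|h\|_\omega^2=\int|h|^2e^{-2\omega|\chi|^2}$. In that space the monomials are orthogonal, with

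$$\|\chi^\nu\|_\omega^2=\pi^d\,\nu!\,(2\omega)^{-\nu_1-\dots-\nu_d-d}.\tag{7}$$

The Cauchy–Schwarz inequality applied to the Taylor series gives $|h(\chi)|\le\bar c\|h\|_\omega e^{\omega|\chi|^2}$. This is the first claim.

Let $h$ be the image of $P_tg$, and put $\epsilon=\min(\alpha,\beta)/4$. Lemma 1(ii) gives $|h|\le\bar c\|g\|e^{(\omega-2\epsilon)|\chi|^2}$, so $\|h\|_{\omega-\epsilon}\le\bar c\|g\|$. By (7), the part of $h$ of degree at least $b$ has $\omega$-norm at most $\bar c(1-\epsilon/\omega)^{b/2}\|g\|$. There are at most $b^d$ monomials of lower degree. Therefore

$$\sigma_{Tb^d+1}(P)\le\bar c(1-\epsilon/\omega)^{b/2}\qquad\text{for all integers } b\ge0,$$

which implies the second claim. ∎

The following inequality is known from the theory of superlinear convergence of Krylov methods (see Nevanlinna, 1993; Moret, 1997). We include its short proof.

**Lemma 3.** Let $P$ be a compact operator on a Hilbert space. For every vector $g$ and integer $b\ge0$ there is a monic polynomial $a$ of degree $b$ with $\|a(P)g\|\le\|g\|\prod_{i=1}^b\sigma_i(P)$.

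*Proof:* If $g,\dots,P^{b-1}g$ are linearly dependent, the left side can be made zero. Otherwise its minimum is the distance from $P^bg$ to their span. In terms of Gram volumes, this distance is

$$\frac{\mathrm{vol}(g,\dots,P^bg)}{\mathrm{vol}(g,\dots,P^{b-1}g)}\le\|g\|\,\frac{\mathrm{vol}(Pg,\dots,P^bg)}{\mathrm{vol}(g,\dots,P^{b-1}g)}.$$

The operator $P$ multiplies $b$-dimensional volumes by at most $\prod_{i\le b}\sigma_i(P)$. ∎

### 3.4 Bound on the instrument strength

**Theorem 1.** Under Assumptions 1 and 2, for all $p$ and $s$,

$$\mu_s\le\bar c\Big(\exp\big(-cs^{1+1/d}\big)+\delta\log(2/\delta)\Big),\tag{8}$$

where the last term is zero for $\delta=0$.

*Proof:* For $s=1$, use $\mu_1\le\|u_k^{(1)}\|_2\le\bar c$. For $s\ge2$, fix an integer $0\le b\le(s-2)/m$.

*Step 1: the loop without dither.* By Lemma 1(iii), $g=(g_t)_t$ belongs to $\mathcal B^T$. Lemmas 2 and 3 give a monic polynomial $a(\lambda)=\sum_{j\le b}a_j\lambda^j$ with

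$$\|a(P)g\|\le\|g\|\,\bar c^{\,b}\exp\Big(-c\sum_{i\le b}i^{1/d}\Big)\le\bar c\exp(-cb^{1+1/d}).$$

The pointwise bound in Lemma 2, together with Lemma 1(i), yields

$$\|(a(P)g)_{t_k}(\chi_k)\|_2\le\bar c\exp(-cb^{1+1/d}).\tag{9}$$

All $P^jg$ are real on $\mathbb R^d$. We may therefore replace the $a_j$ by their real parts without violating (9).

Define $U=\sum_ja_ju^{(1)}_{k+1+jm}$. Then $U=\xi^\top\psi_k$ with $|\xi|=|a|\ge1$. The phase returns to its value after $m$ steps. If $\delta=0$, the Markov property thus identifies the random variable in (9) as $\mathbb E[U\mid\mathcal F_k]$.

*Step 2: the effect of dither.* Condition on $\mathcal F_k$. Let $\mathbb P^0$ be the law of $v=(v_k,\dots,v_{k+bm})$ when the loop continues without dither, and let $U_0(v)$ be the resulting value of $U$. Then $\mathbb E^0U_0$ is the variable in (9). Assumptions 1 and 2 give

$$(\mathbb E^0U_0^2)^{1/2}\le\bar c\sqrt{b+1}\,|a|\,(1+|\chi_k|).$$

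For fixed $v$, the dither enters (2) through a stable linear system. Hence $|U-U_0(v)|\le\bar c\,\delta\sqrt{b+1}\,|a|$. For the same reason, the conditional mean of each $v_j$ is shifted by an $\mathcal F_k$-measurable vector $\eta_j$ with $|\eta_j|\le\bar c\delta$. The likelihood ratio $\mathcal L$ of the true law of $v$ to $\mathbb P^0$ therefore satisfies

$$\mathbb E^0(\mathcal L-1)^2=\exp\Big(\sum_j\eta_j^\top\Lambda^{-1}\eta_j\Big)-1\le\bar c(b+1)\delta^2,$$

provided that $(b+1)\delta^2$ is bounded by a constant. Applying the Cauchy–Schwarz inequality to $\mathbb E^0[(\mathcal L-1)U_0]$ gives

$$\big|\mathbb E[U\mid\mathcal F_k]-\mathbb E^0U_0\big|\le\bar c(b+1)\delta\,|a|\,(1+|\chi_k|).$$

*Step 3: the choice of $b$.* Taking $L^2$ norms and dividing by $|a|$, we obtain

$$\mu_s\le\bar c\exp(-cb^{1+1/d})+\bar c(b+1)\delta.$$

Take $b=\min\{\lfloor(s-2)/m\rfloor,\lceil c^{-1}\log(2/\delta)\rceil\}$. Then $(b+1)\delta^2$ is bounded, and (8) follows. ∎

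The weak direction $\xi$ has no entries in the past window. It is an input plan applied to the plant at rest.

### 3.5 Lower bounds on the prediction error

The next lemma is the classical optimal-instrument calculation, specialized to (3).

**Lemma 4.** If $\tilde A^p=0$, then $V_s\ge\Sigma_{11}/\mu_s^2$. If $A$ is also Schur stable, then $V_s\le\bar c/\mu_s^2$.

*Proof:* We may assume $\mu_s>0$. Take a suitable instrument and a unit vector $\xi$. With $W$ denoting the limiting weight, define

$$\zeta_k=\xi^\top(\Sigma_{\psi z}W\Sigma_{\psi z}^\top)^{-1}\Sigma_{\psi z}Wz_k,\qquad\text{so that}\qquad\mathbb E[\psi_k\zeta_k]=\xi.$$

Consider a row $(h_0^\top,\dots,h_{s-1}^\top)$ of $\mathcal H_s$. By (3), (4) and the ergodic theorem, the corresponding entry of $\sqrt N(\hat L_s-L_s)\xi$ equals

$$N^{-1/2}\sum_ke_k^\top\sum_ih_i\zeta_{k-i}+o_P(1).$$

The summands are stationary, ergodic, square integrable martingale differences. By the central limit theorem of Billingsley (1961), the limit is centred Gaussian with variance

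$$\mathbb E\Big|\Sigma^{1/2}\sum_ih_i\zeta_{k-i}\Big|^2.\tag{10}$$

For the first row, (10) equals $\Sigma_{11}\|\zeta_k\|_2^2$. Moreover,

$$1=\mathbb E[\zeta_k\,\xi^\top\bar\psi_k]\le\|\zeta_k\|_2\,\|\xi^\top\bar\psi_k\|_2.$$

Taking the minimizing $\xi$ of Definition 2 proves the lower bound.

For the upper bound take $z_k=\bar\psi_k$. Then $\|\zeta_k\|_2^2=\xi^\top(\mathbb E\bar\psi_k\bar\psi_k^\top)^{-1}\xi\le\mu_s^{-2}$. By Minkowski's inequality, (10) is at most $(\sum_i|\Sigma^{1/2}h_i|)^2\mu_s^{-2}$. For stable $A$ the sum is bounded uniformly over all rows and all $s$. ∎

**Theorem 2.** Let Assumptions 1 and 2 hold.

(a) If $\tilde A^p=0$, then

$$V_s\ge c\,\min\Big\{\exp\big(cs^{1+1/d}\big),\ \big(\delta\log(2/\delta)\big)^{-2}\Big\}.$$

(b) Let $p,s,N$ be arbitrary, and let $z_k$ be a square predetermined instrument with $\mathbb E[z_kz_k^\top]\succ0$. Suppose that, for some $\tau\ge1$, every linear combination $\zeta_k$ of its entries with $\|\zeta_k\|_2=1$ satisfies

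$$\mathbb E\zeta_k^4\le\tau,\qquad\Big\|N^{-1/2}\sum_k\big(\psi_k\zeta_k-\mathbb E[\psi_k\zeta_k]\big)\Big\|_2^2\le\tau n_\psi.\tag{11}$$

Suppose also that $\sqrt N\|C\tilde A^px_k\|_2\le c/\tau$. Then, with probability at least $c/\tau$, either $\hat\Sigma_{\psi z}$ is singular or

$$\|\hat L_s-L_s\|\ge\frac{c}{\sqrt N\mu_s+\tau\sqrt{n_\psi}},\tag{12}$$

where $\mu_s$ obeys (8).

*Proof:* Part (a) combines Theorem 1 and Lemma 4.

For (b), normalize $\mathbb E[z_kz_k^\top]=I$, which does not change $\hat L_s$. For the minimizing $\xi$, Bessel's inequality gives $|\Sigma_{\psi z}^\top\xi|\le\mu_s$. A square matrix and its transpose have the same smallest singular value. Hence there is a combination $\zeta_k$ with $\|\zeta_k\|_2=1$ and $|\mathbb E[\psi_k\zeta_k]|\le\mu_s$. Define

$$X=\frac1{\sqrt N}\sum_ke_k^{(1)}\zeta_k,\quad X'=\frac1{\sqrt N}\sum_k(C\tilde A^px_{k-p})^{(1)}\zeta_k,\quad Z=\frac1{\sqrt N}\sum_k\psi_k\zeta_k.$$

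If $\hat\Sigma_{\psi z}$ is invertible, the first entry of $(\hat L_s-L_s)Z$ equals $X+X'$.

We have $\mathbb EX^2=\Sigma_{11}$, and Burkholder's inequality gives

$$\mathbb EX^4\le\bar c\,\mathbb E\Big(N^{-1}\sum_k(e_k^{(1)}\zeta_k)^2\Big)^2\le\bar c\tau.$$

By the Paley–Zygmund inequality, $|X|\ge\frac12\Sigma_{11}^{1/2}$ with probability at least $c_2/\tau$, for some $c_2>0$.

Next, $\mathbb E|X'|\le c/\tau$. For small enough $c$, Markov's inequality bounds the probability of $|X'|>\frac14\Sigma_{11}^{1/2}$ by $c_2/(4\tau)$. By (11) and Chebyshev's inequality, the same bound holds for the probability of $|Z|>\sqrt N\mu_s+2\tau\sqrt{n_\psi/c_2}$. Removing these two events leaves probability at least $c_2/(2\tau)$, and (12) follows. ∎

Part (b) allows truncation error. The growth condition on $p$ in Assumption 1 of Dinkla et al. (2024) implies $\sqrt N\|\tilde A^p\|\to0$. Without dither, $\sqrt N\mu_s\le1$ as soon as

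$$s\ge\bar c\,(\log N)^{d/(d+1)}.$$

Beyond this block length, square instruments with bounded $\tau$ and polylogarithmic $p,s$ cannot converge at any polynomial rate in $N$.

**Remark 1.** One might impose causality and fit each row with its own instruments. For stable $A$ this does not remove the bound in (a), because the last block row still uses all of $\psi_k$. As $s\to\infty$, its noise filter converges uniformly on the unit circle, up to a delay, to $I+C(\lambda I-A)^{-1}K$. This function has the bounded inverse $I-C(\lambda I-\tilde A)^{-1}K$. Writing (10) as an integral against the spectral measure of $\zeta$ shows that it is at least $c\|\zeta_k\|_2^2$ for large $s$.

## 4 Sharpness of the exponent

This section provides Contribution 3. Fix $d\ge1$ and let $\theta_i$ be the reciprocal of the $i$th prime. Consider the single-input loop

$$\begin{aligned}y_k^{(1)}&=u_k+e_k^{(1)},\qquad y_k^{(i)}=\theta_iy_{k-1}^{(i)}+e_k^{(i)}\quad(2\le i\le d),\\ u_{k+1}&=\kappa(y_k)=\theta_1|y_k^{(1)}|\prod_{i=2}^d\mathrm{sgn}\,y_k^{(i)},\end{aligned}\tag{13}$$

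with $\Sigma=\mathrm{diag}(1-\theta_i^2)$ and $\mathrm{sgn}\,0=1$. For $d=1$ this is the absolute autoregression of Anděl et al. (1984).

The plant has the form (1), with state $(\theta_iy^{(i)}_{k-1})_{i\ge2}$, stable $A$ and $\tilde A=0$. The loop has the form (2), with $v=y$, $\chi=y-e\in\mathbb R^d$, $F=0$ and no dither. Since $|\chi_{k+1}|\le\frac12(|\chi_k|+|e_k|)$, both assumptions hold.

**Theorem 3.** For the stationary loop (13) with $p=1$, suitable instruments exist for every $s$, and

$$c\exp\big(cs^{1+1/d}\big)\le V_s\le\exp\big(\bar cs^{1+1/d}\big).$$

*Proof:* By Theorem 2(a) and Lemma 4, it suffices to show that $\mu_s\ge\exp(-\bar cs^{1+1/d})$.

*Step 1: diagonalization.* Let $Q$ be the transition operator of $y_k$. By symmetry of $e^{(1)}_k$, on functions that are even in the first coordinate $Q$ agrees with the transition operator of the Gaussian chain $y_k=\mathrm{diag}(\theta_i)y_{k-1}+e_k$.

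The folded vector $(|y^{(1)}|,y^{(2)},\dots,y^{(d)})$ therefore has the folded $\mathcal N(0,I)$ law as an invariant law. This vector determines the law of the next output, so a stationary solution exists. It is ergodic because the transition density is positive.

Let $H_\nu$ be the orthonormal Hermite polynomials. Mehler's formula gives

$$QH_\nu=\theta^\nu H_\nu\quad\text{for even }\nu_1,\qquad\theta^\nu=\prod_i\theta_i^{\nu_i}.$$

In one dimension, Gaussian integration by parts yields

$$\langle\mathrm{sgn},H_{2j+1}\rangle^2=\frac2\pi\,\frac{\binom{2j}{j}4^{-j}}{2j+1}\ge\frac{2}{\pi(2j+1)^2},\qquad\langle|\cdot|,H_{2j+2}\rangle=\frac{\langle\mathrm{sgn},H_{2j+1}\rangle}{\sqrt{2j+2}}.$$

Put $m_s=\lceil s^{1/d}\rceil$. Select $s$ distinct indices $\nu$ with $\nu_1\in\{2,4,\dots,2m_s\}$ and $\nu_i\in\{1,3,\dots,2m_s-1\}$ for $i\ge2$. Each satisfies

$$|\langle\kappa,H_\nu\rangle|\ge c\,m_s^{-d-1}.\tag{14}$$

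*Step 2: removing the past window.* Write $Y=y_{k-1}$. Every linear combination of the entries of $\bar\psi_k$ has the form $R=R_1+R_2$, where

$$R_1=b_0u_{k-1}+b_1Y^{(1)},\qquad R_2=\sum_{i\ge2}b_iY^{(i)}+(a(Q)\kappa)(Y),$$

and $a$ is a polynomial of degree less than $s$.

The variable $R_2$ lies in the closed subspace $\mathcal E$ of square integrable functions of $Y$ that are even in $Y^{(1)}$. Suppose that $R_1\in\mathcal E$. The input $u_{k-1}$ is not constant, and $Y$ has a positive density given $u_{k-1}$. This forces $b_0=0$, and evenness then forces $b_1=0$.

Thus $\mathrm{dist}(R_1,\mathcal E)$ is a norm of $(b_0,b_1)$, and it does not depend on $s$. Consequently,

$$|b_0|+|b_1|\le\bar c\|R\|_2,\qquad\|R_2\|_2\le\bar c\|R\|_2.\tag{15}$$

*Step 3: interpolation.* For each selected index, $\langle R_2,H_\nu\rangle=a(\theta^\nu)\langle\kappa,H_\nu\rangle$. By (14) and (15),

$$|a(\theta^\nu)|\le\bar c\,m_s^{d+1}\|R\|_2.$$

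Let $\Pi$ be the product of the first $d$ primes. By unique factorization, the $s$ nodes $\theta^\nu$ are reciprocals of distinct integers not exceeding $\Pi^{2m_s}$. They are therefore at least $\Pi^{-4m_s}$ apart. Lagrange interpolation gives

$$\sum_j|a_j|\le s\,(2\Pi^{4m_s})^{s-1}\,\bar c\,m_s^{d+1}\|R\|_2\le\exp\big(\bar cs^{1+1/d}\big)\|R\|_2.$$

Finally, $(\sum_{i\ge2}b_i^2)^{1/2}\le\|R_2\|_2+\|\kappa(Y)\|_2\sum_j|a_j|$. The entire coefficient vector thus has norm at most $\exp(\bar cs^{1+1/d})\|R\|_2$, as required. ∎

## 5 Comparison with sequential one-step predictors

This section provides Contribution 4. It shows that the data themselves can be informative in loops to which Theorem 2 applies. Let $\hat L_f^{\rm seq}$ be the $f$-step predictor of CL-DeePC with $s=1$ and $z_k=\psi_k$.

**Proposition 1.** Consider stationary data generated by $u_{k+1}=\kappa(y_k)$. Suppose that no nonzero linear combination of the components of $\kappa$ is almost everywhere affine. Then $(\psi_k,\underline y_{k,s})$ has a positive definite second moment matrix for all $p$ and $s$.

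If also $A$ is Schur stable and $p$ is fixed with $\tilde A^p=0$, then $\sqrt N(\hat L_f^{\rm seq}-L_f)$ converges in distribution to a Gaussian matrix $\Delta_f$, and

$$\sup_f\ \mathbb E\|\Delta_f\|^2<\infty.$$

*Proof:* A vanishing linear combination is a finite sum $\sum_j(a_j^\top\kappa(y_j)+b_j^\top y_j)=0$. Take the largest $j$ with $(a_j,b_j)\ne0$. Given $\mathcal F_j$, the output $y_j$ has a positive density, so $a_j^\top\kappa(y)+b_j^\top y$ is almost everywhere constant. This forces $a_j=0$ and then $b_j=0$, a contradiction.

Hence $z_k=\psi_k$ is suitable for $s=1$, and $\hat L_1$ is asymptotically normal by the argument of Lemma 4. As in Sections 4 and 5 of Dinkla et al. (2024), chaining gives $L_f=\widetilde{\mathcal H}_f^{-1}\widetilde L_f$, where $\widetilde{\mathcal H}_f^{-1}=\mathcal H_f$. The matrices $\widetilde{\mathcal H}_f$ and $\widetilde L_f$ are affine in $L_1$ and are composed of block Toeplitz matrices of bandwidth at most $p+1$. The same formula maps $\hat L_1$ to $\hat L_f^{\rm seq}$.

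The differential of this map is $\mathcal H_f(\mathrm d\widetilde L_f-\mathrm d\widetilde{\mathcal H}_f\,L_f)$. For stable $A$, both $\|\mathcal H_f\|$ and $\|L_f\|$ are bounded in $f$. The differential is therefore bounded uniformly in $f$, and the delta method completes the proof. ∎

Every loop (13) satisfies these hypotheses.

**Remark 2.** The restriction to predetermined instruments in Theorem 2 cannot be dropped. In the setting of Proposition 1, let $\Psi$ and $Y$ have columns $\psi_k$ and $\underline y_{k,s}$. Let $\hat E$ be the matching block Hankel matrix of one-step least squares residuals. Chaining gives the exact identity

$$Y=\hat L_s^{\rm seq}\Psi+\hat{\mathcal H}_s\hat E$$

with $\hat{\mathcal H}_s$ invertible. For large $N$, the stacked matrix $(\Psi;\hat E)$ thus has full row rank. The instrument matrix $\mathcal Z=\Psi(I-\hat E^\dagger\hat E)$ then returns exactly $\hat L_s^{\rm seq}$. It escapes the bound by using residuals from inside the prediction window, an idea that goes back to innovation estimation (Qin and Ljung, 2003).

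## 6 Results for a scalar loop

For $d=1$, the loop (13) reads

$$y_k=u_k+e_k,\qquad u_{k+1}=\tfrac12|y_k|,\qquad\Sigma=\tfrac34.$$

Here the leading constant in the exponent can also be determined.

**Proposition 2.** For this loop with $p=1$, we have $V_s\ge3\cdot4^{(s-1)(s-2)}$ and $V_s=4^{s^2+O(s)}$.

*Proof:* On even functions, $Q$ has an orthonormal eigenbasis with eigenvalues $4^{-j}$, $j\ge0$. The monic polynomial $a(\lambda)=\prod_{j=0}^{s-2}(\lambda-4^{-j})$ vanishes at the first $s-1$ of them. At the others its modulus is at most $2^{-(s-1)(s-2)}$. Since $\|\kappa(Y)\|_2=\frac12$, we obtain $\mu_s\le2^{-(s-1)(s-2)-1}$. Lemma 4 gives the lower bound.

For the upper bound, repeat Step 3 of Theorem 3 with the nodes $4^{-1},\dots,4^{-s}$. Since $|4^{-i}-4^{-j}|\ge\frac34\,4^{-i}$ for $i\ne j$, every Lagrange denominator has modulus at least $(3/4)^s2^{-s(s+1)}$. Hence $\mu_s\ge2^{-s^2-O(s)}$, and Lemma 4 applies. ∎

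Table 1 shows that the effect is already severe for short blocks.

| Block length $s$ | 3 | 4 | 6 | 10 | 20 |
|---|---|---|---|---|---|
| Lower bound on $V_s$ | $48$ | $1.2\cdot10^4$ | $3\cdot10^{12}$ | $6\cdot10^{43}$ | $2\cdot10^{206}$ |

*Table 1. Bounds from Proposition 2, valid for every suitable predetermined instrument.*

## 7 Conclusion

Consider a stable Gaussian loop of the form (2) that satisfies Assumption 1, with an exact past window and no dither. The best predetermined instrument for an $s$-step CL-DeePC predictor then has asymptotic variance at least $c\exp(cs^{1+1/d})$. The exponent is attained for every $d$ by a loop in which the choice $s=1$ has bounded variance at every horizon. The rank condition that underlies consistency can therefore hold for every $s$ while the estimate is unusable. For such data, long blocks call for added excitation or for instruments that use data from inside the prediction window.

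The proof needs every nonlinearity to act on a signal that contains fresh Gaussian noise. It does not cover fully adaptive controllers, or general constrained predictive controllers when $K$ has rank less than $n$. The growth of $V_s$ in those cases remains open.
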